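\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{counterexample}
\declaretheorem[sibling=theorem,style=definition]{remark}
\declaretheorem[sibling=theorem,style=definition]{definition}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Span}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sph}{\mathbb{S}}
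\newcommand{\Lms}{L_{\mathrm{ms}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Can a Loss Function Remove All Spurious Local Minima?\\
A Sharp Weight Threshold in Pure State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a pure state of $n$ qubits is fitted to its Pauli expectations of weight at most $k$, factored gradient descent can stop at a spurious local minimum. A recent proposal for $k=n/2$ is to change the loss. We determine when any change of loss can succeed. Among continuous losses that vanish exactly on the states fitting the data, one without spurious local minima exists if and only if $k=1$ or $k>n/2$. For $2\le k\le n/2$, every such loss has them on an open set of truths. For the max-sliced total-variation loss they occur almost everywhere in a ball whose radius does not depend on $n$. For $k=\alpha n$ with $0<\alpha<1/2$, every loss has doubly exponentially many on an open set of truths, even at exponentially large search rank. For $k>n/2$ we describe all states that share the data of an arbitrary pure state. In that range a state determined among pure states is determined among all states, and is the unique ground state of an explicit $k$-local Hamiltonian.
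\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d=2^{n}$, and let $\A$ send a Hermitian $d\times d$ matrix $\rho$ to the list of values $\Tr(P\rho)$ over all Pauli strings $P$ of weight at most $k$. Pure state tomography from partial measurements asks for a unit vector $u_{\star}$ given $y=\A(u_{\star}u_{\star}^{\dagger})$. Factored gradient descent \cite{BM} parametrizes the unknown as $YY^{\dagger}$ and applies a local method to
\begin{equation}\label{eq:fgd}
\min\bigl\{\,L(Y,y)\ :\ Y\in\C^{d\times r},\ \norm{Y}_{F}=1\,\bigr\},
\end{equation}
usually with $L=\norm{\A(YY^{\dagger})-y}_{2}^{2}$. The standard guarantees for factored least squares assume a restricted isometry property (RIP) \cite{GJZ,ZSL}.

Kajisa \cite{Kajisa} studies the case $k=n/2$, $r=1$. There almost every pure state is determined by its data \cite{ZSZ}, but RIP fails because the relative phase of a GHZ state is invisible. In place of least squares, that paper proposes a max-sliced total-variation loss. It proves that a spurious local minimum of this loss can occur only where several slices tie for the maximum, reports no failure in noiseless four-qubit experiments, and leaves the tie set open. This suggests a question about the measurements themselves. \emph{For which weights $k$ does there exist any loss without spurious local minima?}

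The GHZ states turn out to be no obstacle, because the states that they confuse form a circle, which is connected. The following ambiguity is of a different kind.

\begin{counterexample}[An invisible sign]\label{cex:twin}
Let $n=2k$ with $k\ge2$, and split the qubits into $A=\{1,\dots,k\}$ and $B=\{k+1,\dots,2k\}$. Write $i^{k}$ for the bit $i$ repeated $k$ times, and couple two GHZ states through a phase:
\begin{equation}\label{eq:twin}
\psi_{\theta}=\frac12\sum_{i,j\in\{0,1\}}e^{\mathrm{i}\theta(-1)^{i+j}}\,\ket{i^{k}}_{A}\ket{j^{k}}_{B}.
\end{equation}
If a set of $k$ qubits is neither $A$ nor $B$, its complement meets both blocks. The marginal on it is then diagonal and independent of $\theta$. On $A$ and on $B$, the only entries that depend on $\theta$ equal $\frac12\cos2\theta$. Hence $\psi_{\theta}$ and $\psi_{-\theta}$ have the same data, although their fidelity is $\cos^{2}2\theta$. For $0<\theta<\pi/4$ no third pure state has these data (Lemma~\ref{lem:twin}).
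\end{counterexample}

For these data, any loss has two separate wells of depth zero. A small perturbation of the truth restores uniqueness. It raises the floor of one well, but leaves the surrounding barrier in place. We show that disconnected solution sets are the only obstruction, and we find the weights at which they occur.

\begin{theorem}[Main theorem, informal]
A rank-one loss that is continuous in the data and has no spurious local minimum exists if and only if $k=1$ or $k>n/2$. The answer is the same if a null set of truths is exempted. If $k/n\to\alpha\in(0,1/2)$, there is $c>0$ such that, for large $n$, every loss of search rank $r\le e^{cn}$ has at least $\exp(e^{cn})$ separate wells of positive depth on an open set of truths.
\end{theorem}

\begin{remark}[Related work: spurious minima and overparametrization]
Counterexamples in low-rank recovery are usually constructed for a given loss, as with the RIP threshold of \cite{ZSL}. The closest to ours is that of Yal\c{c}{\i}n, Zhang, Lavaei and Sojoudi \cite{YZLS}. They obtain exponentially many spurious minima in matrix completion by perturbing an instance with many exact solutions, and we use the same idea. Here the measurement map is prescribed and the loss is arbitrary, so the work lies in finding such instances or proving that none exists. In other problems without RIP, benign landscapes have been established, sometimes after a modest increase of the search rank \cite{McRae,Cris}. Theorem~\ref{thm:many} limits that remedy for low-weight Pauli data.
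\end{remark}

\begin{remark}[Related work: states determined by their marginals]
The uniqueness theorems of \cite{JL,WHG,ZSZ} concern almost every state; the last two papers also give undetermined families. Our problem requires all exceptional states. These were classified for $k=n-1$ by Walck and Lyons \cite{WL}, and for larger local dimensions by Feng, Duan and Ying \cite{FDY}. Theorem~\ref{thm:structure} covers every $k>n/2$ and also supplies a parent Hamiltonian. Outside this range the analogous statements fail. With two-body data, a four-qubit state can be determined among pure states but not among all states \cite{Xin}, and a six-qubit state can be determined among all states without being a unique ground state \cite{KJTV}. Our decomposition is a branch decomposition in the sense of Riedel \cite{Riedel}. The positivity of our Hamiltonian is a version, for singular marginals, of the operator weak monotonicity of Lin, Kim and Hsieh \cite{LKH}. We prove it by Petz's resolvent method \cite{Petz} in order to find the case of equality.
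\end{remark}

\section{Preliminaries}\label{sec:setup}

\subsection{Data and fibres}

Fix $1\le k\le n$. Knowing $\A(\rho)$ is equivalent to knowing the marginal $\rho_{S}$ on every set $S$ of $k$ qubits. A \emph{truth} is a unit vector $u\in\C^{d}$. Its data are $y(u)=\A(uu^{\dagger})$, and $\Yc$ is the compact set of all such data. For a search rank $r\ge1$, let $\Sph_{r}$ be the unit sphere of $\C^{d\times r}$. The \emph{fibre} of $y\in\Yc$ is
\[
F_{r}(y)=\{Y\in\Sph_{r}:\A(YY^{\dagger})=y\}.
\]
A truth $u$ is \emph{determined} among a class of states if $uu^{\dagger}$ is the only density matrix in that class with data $y(u)$. We use two published results. The first is needed only for Proposition~\ref{prop:ms}, and the second only for $k=1$.

\begin{proposition}[\cite{ZSZ}]\label{prop:udp}
If $n=2k$ and $k\ge2$, almost every truth is determined among pure states.
\end{proposition}

\begin{proposition}[\cite{Kirwan,LMTW}]\label{prop:kirwan}
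For a Hamiltonian action of a compact connected Lie group on a compact connected symplectic manifold, every fibre of the moment map is connected.
\end{proposition}

\subsection{Losses and traps}

\begin{definition}[Loss]\label{def:loss}
A \emph{loss of rank $r$} is a continuous function $L:\Sph_{r}\times\Yc\to[0,\infty)$ such that $L(Y,y)=0$ if and only if $Y\in F_{r}(y)$.
\end{definition}

No convexity or smoothness is assumed. The class contains every norm of the residual, with or without positive weights that depend continuously on the data. It also contains sums and maxima of Hellinger distances between outcome distributions, and of Bures distances between marginals.

\begin{definition}[Trap]\label{def:trap}
Fix $y$. A \emph{spurious local minimum} is a local minimum of $L(\cdot,y)$ with positive value. A \emph{trap} is a nonempty proper open set $U\subset\Sph_{r}$, invariant under right multiplication by unitaries, such that
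\[
0<\min_{\overline U}L(\cdot,y)<\min_{\partial U}L(\cdot,y).
\]
\end{definition}

A trap contains a spurious local minimum. It also contains an open set of starting points from which no continuous descent path reaches a solution. By invariance, disjoint traps contain different density matrices.

\begin{definition}[Max-sliced loss \cite{Kajisa}]
A slice $\tau$ consists of $k$ qubits and a Pauli axis for each of them. Let $p^{\tau}(u)$ be the distribution of the $k$ outcome bits in the state $u$, and let $q^{\tau}$ be the observed distribution. Then $\Lms(u)=\max_{\tau}\norm{p^{\tau}(u)-q^{\tau}}_{1}$.
\end{definition}

With exact data $q^{\tau}=p^{\tau}(u_{\star})$, this is a loss of rank one.

\section{Main results and sketch of their proofs}\label{sec:main}

\begin{restatable}[Threshold theorem]{theorem}{ThmThreshold}\label{thm:threshold}
(a) If $k=1$ or $k>n/2$, then for every $r$ there is a loss of rank $r$ that has no spurious local minimum for any truth.

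(b) If $2\le k\le n/2$, then every loss of rank one has a trap for all truths in some nonempty open set. This set contains a truth that is determined among pure states.
\end{restatable}

Further below half weight the traps become numerous, and they survive overparametrization.

\begin{restatable}[Many traps at large rank]{theorem}{ThmMany}\label{thm:many}
Let $k<n/2$ and $g=\min\{n-2k,\lfloor k/2\rfloor\}$. Let $m,r\ge1$ be integers with
\begin{equation}\label{eq:budget}
45\,m\,r^{2}\le\exp\Bigl(\frac{g^{2}}{160\,k}\Bigr).
\end{equation}
Then every loss of rank $r$ has $2^{m}-1$ pairwise disjoint traps for all truths in some nonempty open set. This set contains a truth that is determined among all states.
\end{restatable}

If $k/n\to\alpha\in(0,1/2)$, then $g^{2}/k$ grows linearly in $n$, so $m$ and $r$ can both be exponentially large.

Above half weight, the fibres can be written down. In the next statement $\rho_{R}$ is the marginal of the truth on a set $R$ of qubits, and $\Pi_{R}$ is the projector onto its range. The operator $\log\rho_{R}$ is taken on that range and set to zero on the kernel. Identity factors are omitted.

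\begin{restatable}[Structure above half weight]{theorem}{ThmStructure}\label{thm:structure}
Let $n/2<k<n$. Every truth $\psi$ is a sum of nonzero orthogonal vectors $\psi_{1},\dots,\psi_{\ell}$ with the following properties.

(a) For every $r$,
\[
F_{r}(y(\psi))=\Bigl\{\,\sum_{j=1}^{\ell}\psi_{j}v_{j}\ :\ v_{j}\in\C^{1\times r},\ \norm{v_{j}}=1\Bigr\}.
\]

(b) For all sufficiently large $\lambda$, the $k$-local Hamiltonian
\begin{equation}\label{eq:ham}
H_{\lambda}=\sum_{|T|=n-k}\bigl[\log\rho_{T}-\log\rho_{T^{c}}+\lambda\,(I-\Pi_{T^{c}})\bigr]
\end{equation}
is positive semidefinite, and its kernel is $\Span\{\psi_{1},\dots,\psi_{\ell}\}$.
\end{restatable}

\begin{corollary}\label{cor:udp}
For $n/2<k<n$, the following are equivalent for every truth $\psi$: it is determined among pure states; it is determined among all states; it is the unique ground state of a $k$-local Hamiltonian.
\end{corollary}

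Theorem~\ref{thm:structure} and its corollary hold, with the same proofs, for arbitrary finite local dimensions.

\subsection{Sketch of the proofs}

Full proofs are in Appendix~\ref{app:proofs}. There are four steps.

\emph{Step 1: from landscapes to fibres.} Suppose that a truth with a disconnected fibre is a limit of determined truths. Then every loss has a trap around each of the other pieces of that fibre. Conversely, define a loss as the least integral of the residual norm along a path to the fibre. This function has no spurious local minimum, and it is continuous in the data when all fibres are connected.

\emph{Step 2: a fibre with two states.} A pure state with the data of \eqref{eq:twin} differs from it by a rotation of the qubit encoded in $B$. The data leave two rotations. Adding one basis vector with a small amplitude leaves only the identity.

\emph{Step 3: a fibre with many pieces.} We support the truth on a random code whose words are coloured. The data force all rows of $Y$ of one colour to be multiples of a single unit vector. Rectangles of codewords with a side of length exactly $k$ then impose chosen linear equations on the Gram matrix of these vectors. We require groups of $r+1$ vectors to have equal pairwise inner products. In $\C^{r}$ such a group is either a repeated vector or a regular simplex, so $m$ groups give $2^{m}$ pieces.

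\emph{Step 4: connectedness above half weight.} Each column of a compatible $Y$ can be produced from $\psi$ by an operator on any chosen $n-k$ qubits. When $k>n/2$, comparing disjoint choices shows that these operators commute. They are also the components of an isometry, so they are simultaneously diagonalizable, and only one unit vector per eigenspace remains free.

\section{Examples and algorithms}\label{sec:examples}

\paragraph{The max-sliced loss.}
The open set in Theorem~\ref{thm:threshold}(b) depends on the loss. For $\Lms$, its radius and the height of the barrier can be taken independent of $n$, and the barrier survives noise.

\begin{restatable}{proposition}{PropMS}\label{prop:ms}
Let $n=2k$ and $k\ge2$. There is an open set $U\subset\Sph_{1}$ containing $\psi_{-\pi/6}$ such that, whenever $\max_{\tau}\norm{q^{\tau}-p^{\tau}(\psi_{\pi/6})}_{1}\le1/50$,
\[
\Lms(\psi_{-\pi/6})\le\tfrac1{50},\qquad \Lms>\tfrac1{30}\ \text{ on }\partial U .
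\]
With exact data, $U$ is a trap for almost every truth with $\norm{u_{\star}-\psi_{\pi/6}}\le1/100$.
\end{restatable}

By \cite{Kajisa}, the minimizers in this trap lie on the tie set. Thus the tie set does contain spurious local minima, for every $k\ge2$ and for a set of determined truths of positive measure.

\paragraph{The ring cluster state.}
For $k=2$, single-qubit phase gates turn $\psi_{\pi/4}$ into $\frac12\sum_{i,j}(-1)^{ij}\ket{iijj}$. Hadamard gates on all qubits and an exchange of qubits $2$ and $3$ then give the ring cluster state, from which the targets in \cite{Kajisa} are built. These operations preserve the class of losses, and Step~2 applies for $\theta$ arbitrarily close to $\pi/4$. Hence every rank-one loss has traps for truths arbitrarily close to the ring cluster state. This does not contradict the experiments of \cite{Kajisa}, whose targets lie at a fixed distance from it.

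\paragraph{Algorithm above half weight.}
Let $n/2<k<n$, and let the truth be determined among pure states. The operator \eqref{eq:ham} is computed from exact data alone, and it annihilates the truth for every $\lambda$. Double $\lambda$ until $H_{\lambda}$ is positive semidefinite with a one-dimensional kernel; Theorem~\ref{thm:structure} shows that this terminates. The function $u^{\dagger}H_{\lambda}u$ on the sphere is then a Rayleigh quotient whose only local minimum, up to phase, is the truth. No genericity is needed.

\section{Discussion}\label{sec:discussion}

For $2N$ qubits with $N\ge2$, weight $N$ is the largest weight at which every loss has traps. Reading one more qubit jointly removes the obstruction, although the GHZ states violate RIP for every $k<n$.

The negative results rule out guarantees for almost every truth. They do not rule out guarantees that hold with high probability, since the open sets may have small measure. Continuity in the data is essential, because the plain distance to the fibre never has a spurious local minimum. The loss in Theorem~\ref{thm:threshold}(a) serves to prove existence, and we do not claim that it can be evaluated efficiently. The Rayleigh quotient is explicit, but it is not a loss in the sense of Definition~\ref{def:loss}. Finally, for $r\ge2$ the question remains open at those $2\le k\le n/2$ not covered by Theorem~\ref{thm:many}, including $k=n/2$.

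\appendix
\section{Proofs of the main results}\label{app:proofs}

The first four subsections carry out the four steps. The last two restate and prove the results of the main text.

\subsection{Step 1: from landscapes to fibres}

\begin{lemma}[Disconnected fibres create traps]\label{lem:split}
Suppose that $F_{r}(y(\psi))$ is the disjoint union of nonempty compact sets $F^{0},\dots,F^{p}$, with $p\ge1$ and $(\psi,0,\dots,0)\in F^{0}$. Suppose also that $\psi$ is a limit of truths $u_{j}$ that are determined among states of rank at most $r$. Then, for every loss of rank $r$ and all large $j$, there are $p$ disjoint traps for all truths in a neighbourhood of $u_{j}$.
\end{lemma}

\begin{proof}
The group $\mathrm U(r)$ is connected and preserves the fibre, so it preserves each $F^{i}$. Let $U^{i}$ be the open $\delta$-neighbourhood of $F^{i}$ in $\Sph_{r}$, with $\delta$ so small that the closures are disjoint. These sets are invariant. Their boundaries are compact, nonempty and disjoint from the fibre, so $L(\cdot,y(\psi))\ge3\beta$ on them for some $\beta>0$.

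By uniform continuity, $\psi$ has an open neighbourhood $V$ such that $|L(Y,y(u))-L(Y,y(\psi))|<\beta$ for all $u\in V$ and all $Y$. Therefore
\[
\min_{\overline{U^{i}}}L(\cdot,y(u))<\beta,\qquad \min_{\partial U^{i}}L(\cdot,y(u))>2\beta\qquad(u\in V).
\]
The fibre of $y(u_{j})$ is the $\mathrm U(r)$-orbit of $(u_{j},0,\dots,0)$. For large $j$ it lies in $U^{0}$, and $u_{j}\in V$. Hence, for $i\ge1$, the first minimum is positive at $u=u_{j}$. It is continuous in $u$, so it stays positive nearby.
\end{proof}

The converse uses a degenerate path metric of the type introduced by Agmon \cite{Agmon}.

\begin{lemma}[Connected fibres admit a benign loss]\label{lem:agmon}
Suppose that $F_{r}(y)$ is connected for every $y\in\Yc$. Put $V_{y}(Y)=\norm{\A(YY^{\dagger})-y}_{2}$ and
\[
L(Y,y)=\inf_{\gamma}\int_{\gamma}V_{y}\,ds,
\]
where $\gamma$ ranges over rectifiable paths in $\Sph_{r}$ from $Y$ to $F_{r}(y)$. Then $L$ is a loss without spurious local minima.
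\end{lemma}

\begin{proof}
Distances in this proof are geodesic. Let $C$ bound $V_{y}$ for all $y$. Each $L(\cdot,y)$ is $C$-Lipschitz and vanishes on $F_{r}(y)$. If $Y\notin F_{r}(y)$, there is $c>0$ such that $V_{y}\ge c$ on the closed ball $B$ of radius $\delta$ about $Y$, for all small $\delta$. A path to the fibre costs at least $c\delta$ before it first reaches $\partial B$, so
\[
L(Y,y)\ge c\delta+\min_{\partial B}L(\cdot,y).
\]
Thus $L(Y,y)>0$, and $Y$ is not a local minimum. By the uniform Lipschitz bound, it remains to show that $L(Y,y_{j})\to L(Y,y)$ for fixed $Y$ when $y_{j}\to y$. Fix $\eta\in(0,1)$.

For the lower limit, let $U$ be the open $\eta$-neighbourhood of $F_{r}(y)$. Outside $U$ the function $V_{y}$ is bounded away from zero, and $|V_{y_{j}}-V_{y}|\le\norm{y_{j}-y}_{2}$ everywhere. So $V_{y_{j}}\ge(1-\eta)V_{y}>0$ outside $U$ for large $j$. Every path from $Y$ to $F_{r}(y_{j})$ then meets $\overline U$. Stopping it at its first point in $\overline U$ gives
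\[
L(Y,y_{j})\ge(1-\eta)\bigl(L(Y,y)-C\eta\bigr).
\]

For the upper limit, pass to a subsequence that attains it and along which chosen points $Y_{j}\in F_{r}(y_{j})$ converge to some $Y_{\infty}\in F_{r}(y)$. Any two points of a connected real algebraic set are joined inside it by a semialgebraic path \cite[Chapter~2]{BCR}. Such a path is rectifiable, since its coordinates are piecewise monotone. Motion inside $F_{r}(y)$ has zero $V_{y}$-cost. Hence there is a rectifiable path $\gamma$ from $Y$ to $Y_{\infty}$ whose $V_{y}$-cost is at most $L(Y,y)+\eta$. Extending it by a geodesic gives
\[
L(Y,y_{j})\le L(Y,y)+\eta+\norm{y_{j}-y}_{2}\,\mathrm{length}(\gamma)+C\,\mathrm{dist}(Y_{\infty},Y_{j}).
\]
Let $j\to\infty$ and then $\eta\to0$ in both estimates.
\end{proof}

\subsection{Step 2: a fibre with two states}

Let $n=2k$ with $k\ge2$. On either block $D\in\{A,B\}$ define the Pauli strings
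\[
\sigma^{x}_{D}=(\sigma^{x})^{\otimes k},\qquad
\sigma^{y}_{D}=\sigma^{y}\otimes(\sigma^{x})^{\otimes(k-1)},\qquad
\sigma^{z}_{D}=\sigma^{z}\otimes I^{\otimes(k-1)}.
\]
They have weight at most $k$, preserve $\Span\{\ket{0^{k}},\ket{1^{k}}\}$, and act on it as the Pauli matrices. We call this span the encoded qubit of $D$.

\begin{lemma}\label{lem:twin}
Let $0<\theta<\pi/4$. The only pure states with the data of $\psi_{\theta}$ are $\psi_{\theta}$ and $\psi_{-\theta}$. For $\varepsilon>0$, the normalization of
\[
\varphi=\psi_{\theta}+\varepsilon\,\ket{10^{k-1}}_{A}\ket{0^{k}}_{B}
\]
is determined among pure states.
\end{lemma}

\begin{proof}
Let $\varepsilon\ge0$ and $\A(uu^{\dagger})=\A(\varphi\varphi^{\dagger})$. The common marginal on $B$ is supported on the encoded qubit, and $u$ and $\varphi$ purify the same marginal on $A$. Hence $u=(I\otimes U)\varphi$ for a unitary $U$ of the encoded qubit of $B$. Let $R\in\mathrm{SO}(3)$ be the corresponding rotation.

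Let $b$ be the vector of the three values $\ip{\varphi}{\sigma^{a}_{B}\varphi}$, $a\in\{x,y,z\}$. For the qubits $i=1,2$ of $A$, let $b_{i}$ be the vector of the values $\ip{\varphi}{\sigma^{z}_{i}\sigma^{a}_{B}\varphi}$. From \eqref{eq:twin},
\[
b=(\cos2\theta,\,0,\,\varepsilon^{2}),\qquad
b_{1}=(0,\,-\sin2\theta,\,-\varepsilon^{2}),\qquad
b_{2}=(0,\,-\sin2\theta,\,\varepsilon^{2}).
\]
The corresponding vectors for $u$ are $Rb$, $Rb_{1}$ and $Rb_{2}$. The data contain all of $b$. They also contain the $z$-components of $b_{1}$ and $b_{2}$, which have weight two. Thus $Rb=b$, and $R^{\top}e_{z}-e_{z}$ is orthogonal to $b$, $b_{1}$ and $b_{2}$.

If $\varepsilon>0$, these three vectors span $\R^{3}$. Then $R$ fixes the independent vectors $e_{z}$ and $b$, so $R=I$. If $\varepsilon=0$, we get $Re_{x}=e_{x}$ and $R^{\top}e_{z}=\pm e_{z}$. Then $U$ is $I$ or $\sigma^{x}_{B}$ up to phase, and $\sigma^{x}_{B}\psi_{\theta}=\psi_{-\theta}$. Counterexample~\ref{cex:twin} shows that this second state has the required data.
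\end{proof}

\subsection{Step 3: a fibre with many pieces}

In this subsection $n=2k+g$ with $0<g\le k/2$, and \eqref{eq:budget} holds. Put $\Lambda=g^{2}/k$. Then $k\ge2n/5$, $g\le n/5$ and $\Lambda\le n/8$. Since $\Lambda\ge160\log45>600$, we have $n>4800$.

Take $m(r+1)$ \emph{colours}, divided into $m$ groups of size $r+1$. We will impose equations on a matrix $G$ indexed by the colours. Equation $e$ is specified by four colours $c_{e0},\dots,c_{e3}$ and two real coefficients, and it reads
\begin{equation}\label{eq:gram}
\lambda_{e}\,(G_{c_{e0}c_{e1}}-1)+\mu_{e}\,(G_{c_{e2}c_{e3}}-1)=0 .
\end{equation}
There are two families.
\begin{itemize}
\item[(E1)] In each group fix two distinct colours $a_{0},a_{1}$. For every ordered pair $a\ne b$ in the group, impose $G_{ab}=G_{a_{0}a_{1}}$, using $(\lambda_{e},\mu_{e})=(1,-1)$.
\item[(E2)] Fix one colour $o$. For every colour $a\ne o$, impose $\varepsilon(G_{oa}-1)=0$, using the colours $(o,a,o,a)$ and $(\lambda_{e},\mu_{e})=(\varepsilon,0)$.
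\end{itemize}
In total there are at most $m(r+1)^{2}$ equations.

Next we build a coloured set $\mathcal C\subset\{0,1\}^{n}$. Let $S=\{1,\dots,k\}$. All random choices are independent, and addition of words is modulo two.
\begin{itemize}
\item Each colour has a uniformly random word of that colour, its \emph{hub}.
\item Each equation $e$ has four \emph{corners}. The corner $p_{e0}$ is uniformly random, and
\[
p_{e1}=p_{e0}+1_{S},\qquad p_{e2}=p_{e0}+1_{S^{c}},\qquad p_{e3}=p_{e2}+1_{S}.
\]
The corner $p_{ei}$ has colour $c_{ei}$.
\item Each corner has a \emph{link} of the same colour. The \emph{parents} of the link are that corner and the hub of that colour. Each bit of the link is copied from a uniformly chosen parent.
\end{itemize}
The number $Q$ of words satisfies $Q\le9m(r+1)^{2}\le36mr^{2}$.

\begin{lemma}[The code]\label{lem:code}
There is an outcome with the following properties, where distance is Hamming distance.
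\begin{itemize}
\item[(C1)] Any two of the $Q$ words are at distance greater than $n/5$. Each link is within $3n/10$ of both parents.
\item[(C2)] Words of different colours are at distance greater than $k$, except for pairs $\{p_{e0},p_{e1}\}$ and $\{p_{e2},p_{e3}\}$.
\item[(C3)] The only pairs that agree on $S$ are the pairs $\{p_{e0},p_{e2}\}$ and $\{p_{e1},p_{e3}\}$.
\item[(C4)] For every $z\in\{0,1\}^{n}$ there is a set $I(z)$ of at most $n/10$ coordinates on which no word of $\mathcal C\setminus\{z\}$ agrees with $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Two corners of one equation are at distance $k$, $n-k$ or $n$. The value $k$ occurs exactly for the pairs listed in (C2). Any other two hubs or corners have expected distance $n/2=k+g/2$. Averaging over parents gives the remaining expected distances:
\begin{center}
\begin{tabular}{ll}
\hline
Pair & Expected distance\\
\hline
link and one of its parents & $n/4$\\
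link and any other hub or corner & at least $n/4+k/2=k+g/4$\\
links of different colours & at least $3n/8+k/4=k+3g/8$\\
links of the same colour & at least $n/4+k/4$\\
\hline
\end{tabular}
\end{center}
Each distance is a sum of $n$ independent indicators. By Hoeffding's inequality, it deviates from its mean by more than $g/8$ with probability at most $2e^{-g^{2}/(32n)}\le2e^{-\Lambda/80}$. If no such deviation occurs, then (C1) and (C2) hold, because $g/8\le n/40$.

Now take a pair not listed in (C3) and a coordinate in $S$. If neither word is a link, the two bits differ with probability $1/2$ or $1$. Otherwise, with probability at least $1/2$, they are copied from two independent uniform words. In all cases they differ with probability at least $1/4$. So the pair agrees on $S$ with probability at most $(3/4)^{k}\le e^{-\Lambda/80}$. By \eqref{eq:budget}, the total failure probability is at most
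\[
\tfrac32\,Q^{2}e^{-\Lambda/80}\le\tfrac32\,(36/45)^{2}<1 .
\]

Fix an outcome with (C1)--(C3), and let $z$ be any word. At most one codeword is at distance less than $n/10$ from $z$. Sample $\lfloor n/10\rfloor-1$ coordinates independently and uniformly. The expected number of the other codewords that agree with $z$ on the sample is at most
\[
Q\,(9/10)^{n/10-2}\le\exp\bigl(n/1280-n/100+1/5\bigr)<1 .
\]
Some sample therefore excludes all of them. One more coordinate excludes the nearby codeword, if it exists and is not $z$. This proves (C4).
\end{proof}

Let $\phi_{\varepsilon}$ be the normalization of the vector with amplitude $\lambda_{e}$ at $p_{e0}$, amplitude $\mu_{e}$ at $p_{e2}$, amplitude $1$ at every other word of $\mathcal C$, and amplitude $0$ outside $\mathcal C$. It is real and depends continuously on $\varepsilon$. Write $c(z)$ for the colour of $z\in\mathcal C$.

\begin{lemma}[The fibre of the code state]\label{lem:gram}
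Let $\phi=\phi_{\varepsilon}$, and let $r'\ge1$ be arbitrary. A matrix $Y$ with rows $Y_{z}$ belongs to $F_{r'}(y(\phi))$ if and only if $Y_{z}=0$ outside $\mathcal C$ and $Y_{z}=\phi(z)\,v_{c(z)}$ on $\mathcal C$, for unit rows $v_{a}\in\C^{1\times r'}$ whose Gram matrix $G_{ab}=v_{a}v_{b}^{\dagger}$ satisfies (E1) and (E2).
\end{lemma}

\begin{proof}
Let $Y$ be in the fibre. Consider the diagonal entry indexed by $z|_{I(z)}$ in the marginal on $I(z)$. If $z\notin\mathcal C$, this entry vanishes for $\phi$, so $Y_{z}=0$. For $z\in\mathcal C$, the same entry now gives $\norm{Y_{z}}^{2}=\phi(z)^{2}$.

Let $z$ be a link and $z'$ a parent. Let $J$ be the union of $I(z)$ and the set where $z$ and $z'$ differ. Then $|J|\le2n/5\le k$. Only the codeword $z$ has restriction $z|_{J}$, and $z,z'$ agree outside $J$. The entry $(z|_{J},z'|_{J})$ of the marginal on $J$ therefore gives $Y_{z}Y_{z'}^{\dagger}=\phi(z)\phi(z')$. Expanding the squared norm shows that $\phi(z')Y_{z}-\phi(z)Y_{z'}=0$. Since $\phi$ is nonzero on hubs and links, it follows that $Y_{z}=\phi(z)v_{c(z)}$ on all of $\mathcal C$, with unit rows $v_{a}$.

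It remains to decide which $Y$ of this form have the right data. For $z,z'\in\mathcal C$,
\[
(YY^{\dagger}-\phi\phi^{\dagger})_{zz'}=\phi(z)\phi(z')\,(G_{c(z)c(z')}-1),
\]
which vanishes when the colours agree. This entry contributes to a marginal only if $z$ and $z'$ agree on all the qubits traced out. By (C2), the only $k$-qubit marginal of the difference that can be nonzero is the one on $S$. Its only possibly nonzero entries are those at $(p_{e0}|_{S},p_{e1}|_{S})$ and their conjugates. By (C3), exactly the pairs $(p_{e0},p_{e1})$ and $(p_{e2},p_{e3})$ contribute to such an entry. It is therefore a positive multiple of the left side of \eqref{eq:gram}.
\end{proof}

\begin{lemma}\label{lem:pieces}
The fibre $F_{r}(y(\phi_{0}))$ is a disjoint union of $2^{m}$ nonempty compact sets. For $\varepsilon\ne0$, the truth $\phi_{\varepsilon}$ is determined among all states.
\end{lemma}

\begin{proof}
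If $\varepsilon\ne0$, then (E2) makes all the $v_{a}$ equal, for every $r'$. Hence $YY^{\dagger}=\phi_{\varepsilon}\phi_{\varepsilon}^{\dagger}$.

If $\varepsilon=0$, only (E1) remains. It says that the off-diagonal entries of $G$ within a group have a common value $\kappa$, which is real because $G$ is Hermitian. This block of $G$ has size $r+1$ and eigenvalues $1-\kappa$ and $1+r\kappa$. For $r'=r$ it is singular, so $\kappa\in\{1,-1/r\}$. Equal vectors realize the first value, and a regular simplex in $\R^{r}$ realizes the second. The groups are independent, and their values of $\kappa$ are continuous in $Y$. The $2^{m}$ choices give the required partition.
\end{proof}

\subsection{Step 4: the structure above half weight}

Let $n/2<k<n$ and fix a truth $\psi$. Throughout, $T$ and $T'$ are sets of $n-k$ qubits. The next lemma is the place where $k=n/2$ would not suffice.

\begin{lemma}[Exchange]\label{lem:exchange}
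If two families satisfy $\alpha_{T}=\beta_{T'}$ whenever $T\cap T'=\emptyset$, then all the $\alpha_{T}$ and $\beta_{T}$ are equal.
\end{lemma}

\begin{proof}
If $T_{1}$ and $T_{2}$ differ by exchanging one element, then $k-1\ge n-k$ qubits lie outside their union. Some $T'$ is disjoint from both, so $\alpha_{T_{1}}=\beta_{T'}=\alpha_{T_{2}}$. Exchanges connect all the sets $T$, and each $\beta_{T'}$ equals some $\alpha_{T}$.
\end{proof}

Put $\Hc_{R}=\ran\rho_{R}$, and extend operators on $\Hc_{R}$ by zero to the whole space of the qubits $R$. By the Schmidt decomposition, $K\mapsto K\psi$ is a bijection from $\End(\Hc_{T})$ onto $\Kc_{T}=\Hc_{T}\otimes\Hc_{T^{c}}$. Define
\begin{equation}\label{eq:W}
W=\bigcap_{T}\Kc_{T}=\{w:\Pi_{T^{c}}w=w\text{ for all }T\}.
\end{equation}
The two descriptions agree because $\Pi_{T'^{c}}\preceq\Pi_{T}$ when $T\subset T'^{c}$. For $w\in W$, let $K_{T}(w)\in\End(\Hc_{T})$ be the operator with $K_{T}(w)\psi=w$. The space $W$ also appears in \cite{KJTV}. The product we put on it is analogous to the centroid, or 111-algebra, of a tensor \cite{JLP}.

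\begin{lemma}[Branches]\label{lem:algebra}
The space $W$ is a commutative algebra with unit $\psi$, for which every $K_{T}$ is an injective unital homomorphism. There are nonzero orthogonal vectors $\psi_{1},\dots,\psi_{\ell}\in W$ with sum $\psi$ and the following properties. For every $T$, the operators $P^{T}_{j}=K_{T}(\psi_{j})$ are mutually orthogonal projectors. If $w\in W$ and every $K_{T}(w)$ is normal, then $w$ lies in $W_{0}=\Span\{\psi_{1},\dots,\psi_{\ell}\}$.
\end{lemma}

\begin{proof}
Let $w,w'\in W$. Operators on disjoint sets commute, so for disjoint $T,T'$,
\[
K_{T}(w)w'=K_{T}(w)K_{T'}(w')\psi=K_{T'}(w')w .
\]
By Lemma~\ref{lem:exchange}, the vector $w\cdot w':=K_{T}(w)w'=K_{T}(w')w$ is independent of $T$. It lies in every $\Kc_{T}$, and $K_{T}(w\cdot w')=K_{T}(w)K_{T}(w')$. This proves the first assertion.

Call $w\in W$ a \emph{record} if every $K_{T}(w)$ is an orthogonal projector. Records are closed under products and under $w\mapsto\psi-w$, so they form a Boolean algebra. It is finite, since it is represented faithfully by commuting projectors in finite dimension. Let the $\psi_{j}$ be its atoms. They sum to $\psi$, their projectors are mutually orthogonal, and hence the vectors $\psi_{j}=P_{j}^{T}\psi$ are orthogonal.

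Finally, suppose that every $K_{T}(w)$ is normal. These operators all have the minimal polynomial of $w$, and its roots are simple. Evaluating the Lagrange interpolation polynomials of these roots at $w$ gives elements whose images under each $K_{T}$ are the spectral projectors of $K_{T}(w)$. They are records, and $w$ is a linear combination of them.
\end{proof}

The following is the finite-dimensional case of a theorem of Athavale \cite{Athavale}. We include a direct proof.

\begin{lemma}\label{lem:normal}
Commuting operators $K_{1},\dots,K_{r}$ on a finite-dimensional Hilbert space with $\sum_{e}K_{e}^{\dagger}K_{e}=I$ are diagonal in a common orthonormal basis.
\end{lemma}

\begin{proof}
Take a common eigenvector. Its $r$ eigenvalues form a unit vector. Replacing the $K_{e}$ by unitary linear combinations, we may assume that this vector is $(1,0,\dots,0)$. Since $K_{1}$ is a contraction, the nonzero space $E=\ker(K_{1}-I)$ equals $\ker(K_{1}^{\dagger}-I)$. Hence $E^{\perp}=\ran(K_{1}-I)$. By commutativity, every $K_{e}$ preserves both $E$ and $E^{\perp}$. On $E$, the identity $\sum_{e}\norm{K_{e}x}^{2}=\norm{x}^{2}$ gives $K_{e}=0$ for $e\ge2$. Apply induction to $E^{\perp}$.
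\end{proof}

On $\Kc_{T}$ define the positive definite operator $\Delta_{T}=\rho_{T}\otimes\rho_{T^{c}}^{-1}$. For $K\in\End(\Hc_{T})$ and $\widehat K\in\End(\Hc_{T^{c}})$, the Schmidt decomposition gives
\begin{equation}\label{eq:modular}
\Delta_{T}K\psi=\rho_{T}K\rho_{T}^{-1}\psi,\qquad
\ip{K\psi}{\Delta_{T}K\psi}=\norm{K^{\dagger}\psi}^{2},\qquad
\ip{\widehat K\psi}{\Delta_{T}^{-1}\widehat K\psi}=\norm{\widehat K^{\dagger}\psi}^{2}.
\end{equation}

\begin{lemma}[Positivity and its equality case]\label{lem:modular}
Let $H'=\sum_{T}(\log\rho_{T}-\log\rho_{T^{c}})$. Then $H'$ annihilates $W_{0}$, and $\ip{w}{H'w}>0$ for every $w\in W\setminus W_{0}$.
\end{lemma}

\begin{proof}
For $w\in W$ we have $H'w=\sum_{T}(\log\Delta_{T})w$. Let $T$ and $T'$ be disjoint. Since $P_{j}^{T}\psi=P_{j}^{T'}\psi$,
\[
P^{T}_{j}\rho_{T}=\Tr_{T^{c}}(P^{T'}_{j}\psi\psi^{\dagger})=\Tr_{T^{c}}(\psi\psi^{\dagger}P^{T'}_{j})=\rho_{T}P^{T}_{j}.
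\]
By \eqref{eq:modular}, $\Delta_{T}\psi_{j}=\psi_{j}$. Hence $H'\psi_{j}=0$.

Put $P=\Pi_{T'^{c}}$. For $x=K\psi\in\Kc_{T}$ we have $Px=(PKP)\psi$, and $PKP\in\End(\Hc_{T'^{c}})$. Thus $Px\in\Kc_{T'}$, and \eqref{eq:modular} gives
\[
\ip{Px}{\Delta_{T'}^{-1}Px}=\norm{PK^{\dagger}\psi}^{2}\le\ip{x}{\Delta_{T}x}.
\]
Now fix $w\in W$. For $s>0$ put $x_{s}=(\Delta_{T}+s)^{-1}w$ and $x'_{s}=(\Delta_{T'}^{-1}+s)^{-1}w$. Using $Pw=w$ and $Px'_{s}=x'_{s}$, we obtain
\begin{align*}
\ip{w}{x_{s}}
&=2\,\mathrm{Re}\ip{w}{x_{s}}-\ip{x_{s}}{(\Delta_{T}+s)x_{s}}\\
&\le2\,\mathrm{Re}\ip{w}{Px_{s}}-\ip{Px_{s}}{(\Delta_{T'}^{-1}+s)Px_{s}}-s\norm{x_{s}-Px_{s}}^{2}\\
&=\ip{w}{x'_{s}}-\ip{Px_{s}-x'_{s}}{(\Delta_{T'}^{-1}+s)(Px_{s}-x'_{s})}-s\norm{x_{s}-Px_{s}}^{2}\\
&\le\ip{w}{x'_{s}}-s\norm{x_{s}-x'_{s}}^{2}.
\end{align*}
The formula $\log a=\int_{0}^{\infty}[(1+s)^{-1}-(a+s)^{-1}]\,ds$ therefore yields
\[
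\ip{w}{(\log\Delta_{T})w}+\ip{w}{(\log\Delta_{T'})w}\ \ge\ \int_{0}^{\infty}s\,\norm{x_{s}-x'_{s}}^{2}\,ds .
\]
Every $T$ belongs to the same positive number of disjoint pairs. Summing over these pairs gives $\ip{w}{H'w}\ge0$.

Suppose that equality holds. Then $(\Delta_{T}+1)^{-1}w=(\Delta_{T'}^{-1}+1)^{-1}w$ for all disjoint pairs. By Lemma~\ref{lem:exchange} the same identity holds with $T'=T$, which forces $\Delta_{T}w=w$. For disjoint $T,T'$, put $K=K_{T}(w)$ and $K'=K_{T'}(w)$. By \eqref{eq:modular}, $\norm{K^{\dagger}\psi}=\norm{K'^{\dagger}\psi}=\norm{w}$. Moreover
\[
\ip{K^{\dagger}\psi}{K'^{\dagger}\psi}=\ip{K'\psi}{K\psi}=\norm{w}^{2},
\]
so $K^{\dagger}\psi=K'^{\dagger}\psi$. By Lemma~\ref{lem:exchange} again, $w^{*}=K_{T}(w)^{\dagger}\psi$ is independent of $T$. Hence $w^{*}\in W$ and $K_{T}(w^{*})=K_{T}(w)^{\dagger}$. Since $W$ is commutative, every $K_{T}(w)$ is normal. Lemma~\ref{lem:algebra} gives $w\in W_{0}$.
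\end{proof}

\subsection{Proofs of the theorems}

\ThmStructure*

\begin{proof}
Take the vectors $\psi_{j}$ of Lemma~\ref{lem:algebra}.

(a) Let $Y$ be in the fibre, with columns $w_{1},\dots,w_{r}$. Viewed as a vector in $\C^{d}\otimes\C^{r}$, it purifies $\rho_{T^{c}}$ for every $T$. In particular $\Pi_{T^{c}}w_{e}=w_{e}$, so $w_{e}\in W$. By uniqueness of purifications, $Y$ is obtained from $\psi$ by an isometry defined on $\Hc_{T}$. This means that $\sum_{e}K_{T}(w_{e})^{\dagger}K_{T}(w_{e})=I$ on $\Hc_{T}$. The $K_{T}(w_{e})$ commute, so they are normal by Lemma~\ref{lem:normal}. Hence $w_{e}\in W_{0}$, and $Y=\sum_{j}\psi_{j}v_{j}$ for some rows $v_{j}$. The isometry condition becomes $\sum_{j}\norm{v_{j}}^{2}P_{j}^{T}=I$, so each $v_{j}$ is a unit vector.

Conversely, for unit rows $v_{j}$, the map $x\mapsto\sum_{j}P^{T}_{j}x\otimes v_{j}^{\top}$ is an isometry on $\Hc_{T}$. It sends $\psi$ to $Y$ and leaves the marginal on $T^{c}$ unchanged.

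(b) Write $H_{\lambda}=H'+\lambda H''$. By \eqref{eq:W}, $H''$ is positive semidefinite with kernel $W$. Both Hermitian operators annihilate $W_{0}$. The unit vectors $u\in W_{0}^{\perp}$ with $\ip{u}{H'u}\le0$ form a compact set, which is disjoint from $W$ by Lemma~\ref{lem:modular}. On this set $\ip{u}{H''u}$ is bounded below by a positive constant. Hence $H_{\lambda}$ is positive definite on $W_{0}^{\perp}$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:udp}]
If $\psi$ is determined among pure states, part (a) with $r=1$ forces $\ell=1$. Part (b) then makes $\psi$ a unique ground state. The energy of a $k$-local Hamiltonian is a function of the data, so its unique ground state is determined among all states. The remaining implication is immediate.
\end{proof}

For the next two proofs, note that a truth can be padded with qubits in the state $\ket0$. The weight-one data force the extra qubits of any compatible state to be $\ket0$ as well. Padding therefore preserves the fibres and the uniqueness properties.

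\ThmThreshold*

\begin{proof}
(a) By Lemma~\ref{lem:agmon}, it suffices to show that the fibres are connected. For $k=n$ the fibre is $\{\psi v:\norm v=1\}$. For $n/2<k<n$ it is a product of unit spheres of $\C^{r}$, by Theorem~\ref{thm:structure}. For $k=1$, the nonconstant data are, up to scale, the moment map of the action of $\mathrm{SU}(2)^{n}$ on the projective space of $\C^{d}\otimes\C^{r}$. Its fibres are connected by Proposition~\ref{prop:kirwan}, and so are the circle bundles $F_{r}(y)$ over them.

(b) By padding we may assume $n=2k$. Fix $\theta\in(0,\pi/4)$. By Lemma~\ref{lem:twin}, $F_{1}(y(\psi_{\theta}))$ consists of two disjoint circles, and $\psi_{\theta}$ is a limit of truths determined among pure states. Apply Lemma~\ref{lem:split}.
\end{proof}

\ThmMany*

\begin{proof}
By padding we may assume $n=2k+g$. Lemma~\ref{lem:pieces} verifies the hypotheses of Lemma~\ref{lem:split} with $\psi=\phi_{0}$, $u_{j}=\phi_{1/j}$ and $p=2^{m}-1$.
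\end{proof}

\subsection{Proof of Proposition~\ref{prop:ms}}

\PropMS*

\begin{proof}
Let $\Pi$ be the projector onto the product of the two encoded qubits of Step~2. It commutes with every $\sigma^{a}_{A}$ and $\sigma^{a}_{B}$. Put
\[
\chi(u)=\ip{\Pi u}{\sigma^{y}_{A}\sigma^{z}_{B}\,\Pi u},\qquad U=\{u\in\Sph_{1}:\chi(u)>0\}.
\]
Then $\chi(\psi_{\theta})=-\sin2\theta$, so $\psi_{-\pi/6}\in U$. Let $L_{0}$ be the max-sliced loss for the exact data of $\psi_{\pi/6}$. We claim that
\begin{equation}\label{eq:wall}
\chi(u)=0\quad\Longrightarrow\quad L_{0}(u)>\tfrac1{18}.
\end{equation}

Suppose instead that $\chi(u)=0$ and $L_{0}(u)\le1/18$. In the slice that measures $\sigma^{z}$ on all of $A$, the outcomes other than $0^{k}$ and $1^{k}$ have total probability at most $L_{0}(u)/2$. The same holds for $B$. Hence $\delta:=1-\norm{\Pi u}^{2}\le1/18$. Put $u_{0}=\Pi u/\norm{\Pi u}$, a pure state of the two encoded qubits. Let $a,b,c\in\R^{3}$ list its expectations of $\sigma^{i}_{A}$, of $\sigma^{i}_{B}$ and of $\sigma^{i}_{A}\sigma^{z}_{B}$, for $i\in\{x,y,z\}$. Then $c_{y}=0$.

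The expectation of a string of weight at most $k$ is a signed sum of the probabilities of one slice. It therefore differs by at most $L_{0}(u)$ between $u$ and $\psi_{\pi/6}$. If the string commutes with $\Pi$, its expectation differs by at most $2\delta$ between $u$ and $u_{0}$. Consequently $a$ and $b$ are within $1/6$ of $(\frac12,0,0)$ in each coordinate, and $|c_{z}|\le1/6$.

Write $u_{0}=\xi_{0}\otimes\ket{0^{k}}+\xi_{1}\otimes\ket{1^{k}}$, and let $w_{j}$ be the unnormalized Bloch vector of $\xi_{j}$. Then
\[
a=w_{0}+w_{1},\qquad c=w_{0}-w_{1},\qquad |w_{0}|+|w_{1}|=1,\qquad |w_{0}|-|w_{1}|=b_{z}.
\]
Since $u_{0}$ is pure, also $|a|=|b|$. These relations give
\[
a\cdot c=b_{z},\qquad |c|^{2}+b_{x}^{2}+b_{y}^{2}=1 .
\]
The first identity yields $|c_{x}|\le(\frac16+\frac1{36})/\frac13=\frac7{12}$. The left side of the second is then at most
\[
\tfrac{49}{144}+\tfrac1{36}+\tfrac49+\tfrac1{36}=\tfrac{121}{144}<1 .
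\]
This contradiction proves \eqref{eq:wall}.

Under the hypothesis on $q$, we have $|\Lms-L_{0}|\le1/50$ everywhere. The two stated bounds follow from $L_{0}(\psi_{-\pi/6})=0$, from $\chi=0$ on $\partial U$, and from $\frac1{18}-\frac1{50}>\frac1{30}$.

Finally, let $\norm{u_{\star}-\psi_{\pi/6}}\le1/100$. The two density matrices differ by at most $1/50$ in trace norm. So the exact data of $u_{\star}$ satisfy the hypothesis, and $\chi(u_{\star})\le-\frac{\sqrt3}{2}+\frac1{50}<0$. By Proposition~\ref{prop:udp}, for almost every such $u_{\star}$ the only zeros of $\Lms$ are its phase multiples. These lie outside $\overline U$, so $U$ is a trap.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Agmon} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{Athavale} A.~Athavale. On the intertwining of joint isometries. \emph{J. Operator Theory} 23, 1990.
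\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BM} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem{Cris} C.~Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799.
\bibitem{FDY} Y.~Feng, R.~Duan and M.~Ying. Locally undetermined states, generalized Schmidt decomposition, and an application in distributed computing. \emph{Quantum Inf. Comput.} 9, 2009.
\bibitem{GJZ} R.~Ge, C.~Jin and Y.~Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. \emph{ICML}, 2017.
\bibitem{JLP} J.~Jelisiejew, J.~M.~Landsberg and A.~Pal. Concise tensors of minimal border rank. \emph{Math. Ann.} 388, 2024.
\bibitem{JL} N.~S.~Jones and N.~Linden. Parts of quantum states. \emph{Phys. Rev. A} 71, 012324, 2005.
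\bibitem{Kajisa} T.~Kajisa. Rank-one factored gradient descent without restricted isometry: application to quantum pure state tomography on multi-qubits. arXiv:2610.34696.
\bibitem{KJTV} S.~Karuvade, P.~D.~Johnson, F.~Ticozzi and L.~Viola. Uniquely determined pure quantum states need not be unique ground states of quasi-local Hamiltonians. arXiv:1902.09481.
\bibitem{Kirwan} F.~Kirwan. Convexity properties of the moment mapping, III. \emph{Invent. Math.} 77, 1984.
\bibitem{LMTW} E.~Lerman, E.~Meinrenken, S.~Tolman and C.~Woodward. Non-abelian convexity by symplectic cuts. \emph{Topology} 37, 1998.
\bibitem{LKH} T.-C.~Lin, I.~H.~Kim and M.-H.~Hsieh. A new operator extension of strong subadditivity of quantum entropy. arXiv:2211.13372.
\bibitem{McRae} A.~D.~McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
\bibitem{Petz} D.~Petz. Quasi-entropies for finite quantum systems. \emph{Rep. Math. Phys.} 23, 1986.
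\bibitem{Riedel} C.~J.~Riedel. Classical branch structure from spatial redundancy in a many-body wave function. \emph{Phys. Rev. Lett.} 118, 120402, 2017.
\bibitem{WL} S.~N.~Walck and D.~W.~Lyons. The parts determine the whole except for $n$-qubit Greenberger--Horne--Zeilinger states. arXiv:0808.0859. See also \emph{Phys. Rev. Lett.} 100, 050501, 2008.
\bibitem{WHG} N.~Wyderka, F.~Huber and O.~G\"uhne. Almost all four-particle pure states are determined by their two-body marginals. arXiv:1703.10950.
\bibitem{Xin} T.~Xin et al. Quantum state tomography via reduced density matrices. \emph{Phys. Rev. Lett.} 118, 020401, 2017.
\bibitem{YZLS} B.~Yal\c{c}{\i}n, H.~Zhang, J.~Lavaei and S.~Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. \emph{AISTATS}, 2022.
\bibitem{ZSL} R.~Y.~Zhang, S.~Sojoudi and J.~Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{J. Mach. Learn. Res.} 20, 2019.
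\bibitem{ZSZ} W.~Zhang, F.~Shi and X.~Zhang. Almost all even-particle pure states are determined by their half-body marginals. arXiv:2401.07499.
\end{thebibliography}

\end{document}
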